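# Outage Constrained Transmit Covariance Optimization for Multiuser MISO Downlinks with Gaussian CSI Errors: An Asymptotically Exact Convex Restriction

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider transmit covariance design under rate outage constraints in the multiuser multiple-input single-output (MISO) downlink with circularly symmetric complex Gaussian channel errors. The convex restrictions of Wang, So, Chang, Ma and Chi can be conservative by an unbounded factor in outage probability, and the conditional value-at-risk restriction loses a factor $e$. For each outage level $\rho\le1/2$, we construct a convex restriction that loses only a factor $1+O(1/\ln^2(1/\rho))$. The implied constant, which we do not evaluate, is independent of the dimension and of the channel statistics. The restriction can be solved to any prescribed accuracy in polynomial time in the real-number model, given an upper bound on the power. We also prove that, for small $\rho$ and error dimension at least two, every convex restriction of a general outage constraint loses a factor $1+\Omega(1/(\ln^2(1/\rho)\ln\ln(1/\rho)))$. Hence the rate is optimal up to a doubly logarithmic factor.**

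***Index Terms*—Chance constraints, convex restriction, Gaussian quadratic forms, imperfect channel state information, outage probability.**

## I. Introduction

A base station with imperfect channel state information (CSI) can guarantee a rate only with a certain probability. Under Gaussian CSI errors, such a guarantee is a chance constraint on an indefinite, noncentral Hermitian quadratic form. Its feasible set need not be convex, so it is usually replaced by a *convex restriction*, that is, a convex subset. We say that a restriction for outage level $\rho$ has *loss factor* at most $\Lambda$ if it accepts every design whose outage probability is at most $\rho/\Lambda$.

Wang, So, Chang, Ma and Chi [1] studied three conic formulations of this kind. Their Theorems 1 and 2 show that, under additional conditions, the Bernstein-type formulation is at least as tight as the other two. They left open how closely such formulations approximate the original problem. Related work includes Bernstein approximations for power control [2], exact power loading for fixed beam directions [3], and offset-based approximations [4].

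A second line of work uses the conditional value-at-risk (CVaR) [5], which gives the tightest restriction obtainable from a convex majorant of the outage indicator [6]. Its loss factor in our setting is $e$. This follows from the log-concavity of noncentral chi-square densities [7] and an argument known for floating bodies [8]. We know of no better uniform guarantee in the literature.

A third line of work identifies chance constraints that are exactly convex. Examples are linear constraints with symmetric log-concave data [9] and certain nonlinear constraints at high confidence levels [10]. We shall see that the general outage constraint is nonconvex at every sufficiently small level.

### A. Contributions

Write $L=\ln(1/\rho)$.

1. For $\rho\le1/2$ and complex Gaussian errors, we give a convex restriction with loss factor $1+O(L^{-2})$, uniformly over all problem data (Theorem 1). It contains the CVaR and Bernstein-type restrictions.
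2. We show that the resulting covariance design problem can be solved to any accuracy in polynomial time in the real-number model, given a power bound (Theorem 2).
3. For small $\rho$ and error dimension at least two, we show that every convex restriction of the general constraint has loss factor at least $1+c/(L^2\ln L)$ (Theorem 3).

Our restriction mixes a quantile with a small multiple of CVaR. Such mixtures belong to the GlueVaR family [11], and the second derivatives of their two components are known [12], [13]. What is new is that a CVaR weight of order $L^{-2}$ already gives a convex constraint. The proof uses localization in the spirit of Lovász and Simonovits [14]. The complex Gaussian form that we need is a variant of Klartag's use [15] of Eldan's stochastic localization [16].

The improvement over CVaR is asymptotic in $\rho$, and the constant supplied by our proof may be large. As in the main formulation of [1], no rank constraints are imposed on the covariances.

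### B. Organization and Notations

Section II states the problem and Section III presents the restriction. Section IV proves its convexity. Section V treats complexity and tightness, and Section VI concludes. The longer proofs are in the Appendix.

We write $\|X\|_2=(\mathbb E|X|^2)^{1/2}$ and $\mathbb E[X;\mathcal E]=\mathbb E[X1_{\mathcal E}]$. All complex Gaussian laws are circularly symmetric about their means. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

## II. Problem Formulation

A base station with $N_t$ antennas serves $K$ users with signal covariances $\boldsymbol S_i\succeq\boldsymbol 0$. User $i$ has channel $\boldsymbol h_i\sim\mathcal{CN}(\bar{\boldsymbol h}_i,\boldsymbol C_i)$ with $\boldsymbol C_i\succeq\boldsymbol 0$, noise power $\sigma_i^2>0$, and target rate $\log_2(1+\gamma_i)>0$. An outage occurs when
$$Z_i=\boldsymbol h_i^H\Big(\gamma_i^{-1}\boldsymbol S_i-\sum_{k\ne i}\boldsymbol S_k\Big)\boldsymbol h_i-\sigma_i^2$$
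is negative. The rate outage constrained problem of [1] is
$$P^\star(\boldsymbol\rho)=\min\Big\{\sum_i\mathrm{Tr}(\boldsymbol S_i):\ \boldsymbol S_i\succeq\boldsymbol 0,\ \mathrm{Prob}\{Z_i<0\}\le\rho_i\ \text{ for all }i\Big\}.\tag{1}$$

Let $\boldsymbol v\sim\mathcal{CN}(\boldsymbol 0,\boldsymbol I_n)$, and let $\mathcal Q_n$ be the real vector space of *Hermitian quadratics*
$$Z=\boldsymbol v^H\boldsymbol Q\boldsymbol v+2\mathrm{Re}\{\boldsymbol v^H\boldsymbol r\}+s,\qquad \boldsymbol Q=\boldsymbol Q^H,\quad s\in\mathbb R.$$
Each $Z_i$ is an element of $\mathcal Q_{N_t}$ that depends affinely on the covariances. Our task is therefore to find a large convex subset of
$$\mathcal F_n(\rho)=\{Z\in\mathcal Q_n:\mathrm{Prob}\{Z<0\}\le\rho\}.$$

## III. Proposed Convex Restriction: An Overview

### A. The Restriction

Let $q_\rho(Z)$ be the $\rho$-quantile of $Z$, and let
$$A_\rho(Z)=q_\rho(Z)-\rho^{-1}\mathbb E(q_\rho(Z)-Z)_+$$
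be the mean of its lower $\rho$-tail. The function $A_\rho$ is concave [5], and $A_\rho(Z)\ge0$ is the CVaR restriction.

**Theorem 1** *There is an absolute constant $C_\star$ with the following property. Let $n\ge1$ and $0<\rho\le1/2$, and set*
$$\kappa=\kappa(\rho)=\min\Big\{1,\frac{C_\star}{\ln^2(1/\rho)}\Big\},\qquad G_\rho=(1-\kappa)q_\rho+\kappa A_\rho .$$
*Then $G_\rho$ is concave on $\mathcal Q_n$, and*
$$\mathcal F_n(\rho e^{-\kappa})\subseteq\{Z\in\mathcal Q_n:G_\rho(Z)\ge0\}\subseteq\mathcal F_n(\rho).\tag{2}$$

Replacing the outage constraints in (1) by $G_{\rho_i}(Z_i)\ge0$ thus gives a convex program whose feasible points are feasible for (1). Its optimal value lies between $P^\star(\boldsymbol\rho)$ and $P^\star(\boldsymbol\rho')$, where $\rho_i'=\rho_ie^{-\kappa(\rho_i)}$.

### B. Standard Tools

**Fact 1** *Marginals and convolutions of log-concave functions are log-concave [17]. Let $X$ have log-concave density $f$, distribution function $F$ and variance $\sigma^2$.*

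- *(a) We have $1/e\le F(\mathbb EX)\le1-1/e$, $\ \sup f\le\min\{ef(\mathbb EX),1/\sigma\}$, and $f\ge c\min\{F,1-F\}/\sigma$ [18]–[20].*
- *(b) If $X\ge0$, the sequence $\mathbb EX^k/k!$ is log-concave, and $X$ is dominated in convex order by the exponential law with the same mean [21], [22].*
- *(c) If $f$ is the $\mathcal N(0,\varepsilon^2)$ density times a log-concave function, then $\sigma\le\varepsilon$ [17].*

**Fact 2** *Let $P$ be a polynomial of bounded degree in Gaussian variables. For each fixed $p<\infty$ we have $\|P\|_p\le C_p\|P\|_2$, also for Hilbert-valued $P$ [23]. If $P$ is real and $\mathrm{Prob}(\mathcal E)\ge1/4$, then $\mathbb E[P^2;\mathcal E]\ge c\,\mathbb EP^2$ [24]. The constants do not depend on the number of variables.*

The average of $e^{2\mathrm{Re}\,w}$ over the circle $|w|^2=x$ is
$$I(x)=\sum_{k\ge0}\frac{x^k}{k!^2},\qquad\text{which satisfies }(xI')'=I.$$

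We also use the following observation. If $(a_k)$ is a positive log-concave sequence, then
$$\Psi(\theta)=\sum_k a_k\theta^k/k!\ \text{ and all its derivatives are log-concave on }[0,\infty).\tag{3}$$
Indeed, $\Psi'/\Psi$ is the mean of the nonincreasing sequence $a_{k+1}/a_k$ under weights proportional to $a_k\theta^k/k!$, and these weights increase stochastically with $\theta$. Derivatives are handled by shifting the sequence. In particular, $I$ and $I'$ are log-concave.

After a unitary change of variables,
$$Z=s+\sum_k\big(\lambda_k|v_k|^2+2r_k\mathrm{Re}\,v_k\big),\qquad r_k\ge0.\tag{4}$$
For $\lambda_k\ne0$ put $\beta_k=r_k^2/\lambda_k^2$. Up to a constant, the $k$th summand is then $\lambda_k$ times a variable with density $e^{-\beta_k-x}I(\beta_kx)$ on $x>0$. Hence every nonconstant $Z$ has a log-concave density.

## IV. Derivation of the Convex Restriction

### A. Weighted Densities

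Call $Z$ *smooth* if some summand in (4) has $\lambda_k=0$ and $r_k>0$. For a polynomial $P$, let $g_P=g_P^Z$ be the density of the signed measure $\mathbb E[P;Z\in dt]$. It is infinitely differentiable when $Z$ is smooth.

For a Hermitian quadratic $Y$, which will be the direction of differentiation, write
$$f=g_1,\qquad m=g_{Y^2}.$$
Concavity of $G_\rho$ will follow from a lower bound on $m'(t)$ under the condition $g_Y(t)=0$. Under this condition,
$$\text{adding a multiple of }Z-t\text{ to }Y\text{ changes none of }g_Y(t),\ m(t),\ m'(t).\tag{5}$$

### B. An Inequality for One Eigendirection

Let $Z=\lambda|w|^2+Z_0$ be smooth, where $\lambda>0$, $w\sim\mathcal{CN}(\sqrt\beta,1)$, and $Z_0$ depends on the remaining variables. By (5), we may remove the $|w|^2$ term of $Y$ and write
$$Y=Y_0+\mathrm{Re}\{\bar w\ell\},\qquad \ell=\ell_1+i\ell_2.$$
Here $Y_0$ is a Hermitian quadratic and $\ell$ is a complex affine function of the remaining variables. Define
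$$R=\frac{t-Z_0}{\lambda},\quad \mu=\frac{xI'}{I},\quad \nu=\frac I{I'},\quad \chi=2(\nu-\mu)-1,\quad j=\frac1I.$$

The average of $Y^2e^{2\sqrt\beta\,\mathrm{Re}\,w}$ over $|w|^2=x$ is
$$H(x)=Y_0^2I+2\sqrt\beta\,xY_0\ell_1I'+x\ell_1^2(I-I'/2)+x\ell_2^2I'/2,$$
and its derivative is
$$H'(x)=I'\cdot(\sqrt\beta\,Y_0+\nu\ell_1)^2+\tfrac12I\cdot(\ell_2^2-\chi\ell_1^2).\tag{6}$$
In both formulas $I,I',\nu,\chi$ are evaluated at $\beta x$. Integrating over $w$ and then differentiating in $t$ gives
$$m(t)=\lambda^{-1}e^{-\beta}\,\mathbb E[e^{-R}H(R);R>0],\tag{7}$$
$$T:=\lambda e^\beta\big(m(t)+\lambda m'(t)\big)=g^R_{Y_0^2}(0)+\mathbb E[e^{-R}H'(R);R>0].\tag{8}$$

Although $H'$ can be negative, $T$ cannot be when $g_Y(t)=0$. This is the main step of the proof.

**Proposition 1** *In the setting above, if $g_Y(t)=0$, then*
$$T\ge c\,\mathbb E\big[e^{-R}(1-j(\beta R))\ell_1^2;R>0\big].$$
*In particular, $m(t)+\lambda m'(t)\ge0$.*

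The proof is in Appendix A.

### C. Estimates at the Mean

**Lemma 1** *Let $Z\in\mathcal Q_n$ have mean $0$ and variance $1$. Let $P$ be a real polynomial of degree at most $4$ in $(\mathrm{Re}\,\boldsymbol v,\mathrm{Im}\,\boldsymbol v)$. Then $|g_P|\le C\|P\|_2$ on $\mathbb R$, and $g_P$ is $C\|P\|_2$-Lipschitz on $[-1/4,1/4]$.*

**Lemma 2** *Let $Z\in\mathcal Q_n$ be smooth with mean $t$ and variance $\sigma^2$, and let $Y\in\mathcal Q_n$ satisfy $g_Y(t)=0$.*

- *(a) There is an absolute constant $C_0\ge1$ such that $|m'(t)|\le C_0m(t)/\sigma$.*
- *(b) For each $D\ge1$ there is $c_D>0$, depending only on $D$, such that $\lambda_k\ge\sigma/D$ implies $m(t)+\lambda_km'(t)\ge c_D\beta_k^2m(t)$.*

These lemmas are proved in Appendices B and C.

### D. An Estimate in the Tail

**Proposition 2** *There are absolute constants $L_0>1$ and $C_1$ with the following property. Let $Z\in\mathcal Q_n$ be smooth, $L=\ln(1/\rho)\ge L_0$ and $t=q_\rho(Z)$. If $Y\in\mathcal Q_n$ and $g_Y(t)=0$, then*
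$$m'(t)\ge-\frac{C_1}{L^2}\,\frac{f(t)}\rho\,m(t).$$

*Proof:* We may assume $m'(t)<0$. Let $\mathcal K(z)=\ln\mathbb Ee^{-z(Z-t)}$. Fact 1(a) gives $t<\mathbb EZ$, so $\mathcal K'(0)<0$. Since $\mathcal K$ tends to infinity at the right end of its domain, it has a minimizer $z>0$.

Use tildes for the measure with density $e^{-z(Z-t)-\mathcal K(z)}$ relative to the original one. This measure is again complex Gaussian, and under it $Z$ is smooth with mean $t$. With $x_k=z\lambda_k>-1$,
$$\tilde\lambda_k=\frac{\lambda_k}{1+x_k},\quad\tilde\beta_k=\frac{\beta_k}{1+x_k},\quad z^2\tilde\sigma^2=\sum_k\Big[\frac{x_k^2}{(1+x_k)^2}+\frac{2z^2r_k^2}{(1+x_k)^3}\Big].\tag{9}$$
At the point $t$ we have $\tilde g_Y=0$ and $m'=e^{\mathcal K(z)}(z\tilde m+\tilde m')$. Since $m'<0$, Lemma 2(a) forces $\tilde m>0$ and $z\tilde\sigma<C_0$.

By (9), at most $4C_0^2$ indices have $x_k>1$. Each such index has $\tilde\lambda_k\ge1/(2z)\ge\tilde\sigma/(2C_0)$, so Lemma 2(b) gives
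$$0>z+\frac{c\tilde\beta_k^2-1}{\tilde\lambda_k}=\frac1{\lambda_k}\Big(\frac{c\beta_k^2}{1+x_k}-1\Big).$$
Thus $\beta_k\le C\sqrt{x_k}$ whenever $x_k>1$.

Since $\mathcal K'(z)=0$,
$$-\mathcal K(z)=z\mathcal K'(z)-\mathcal K(z)=\sum_k\Big[\ln(1+x_k)-\frac{x_k}{1+x_k}+\frac{z^2r_k^2}{(1+x_k)^2}\Big].$$
A summand with $x_k\le1$ is at most the corresponding summand in (9), because $-\ln(1-y)-y\le y^2$ for $y\le1/2$. A summand with $x_k>1$ is at most $\ln(1+x_k)+\beta_k\le C\sqrt{x_k}$.

By Fact 1(a) and Chebyshev's inequality, the event $t-4\tilde\sigma\le Z\le t$ has tilted probability at least $1/4$. Hence
$$\rho=e^{\mathcal K(z)}\tilde{\mathbb E}[e^{z(Z-t)};Z\le t]\ge\tfrac14e^{\mathcal K(z)-4C_0}.\tag{10}$$
It follows that $L\le C\max\{1,z\lambda_{\max}\}^{1/2}$, where $\lambda_{\max}=\max_k\lambda_k$. For large $L_0$ this gives $z\lambda_{\max}\ge cL^2$.

The identity in (10) and the bound $\sup\tilde f\le e\tilde f(t)$ also give $\rho\le ef(t)/z$. Proposition 1, applied under the original measure, now yields
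$$m'(t)\ge-\frac{m(t)}{\lambda_{\max}}\ge-\frac{Cz}{L^2}m(t)\ge-\frac{Ce}{L^2}\frac{f(t)}\rho m(t).\qquad\blacksquare$$

### E. Proof of Theorem 1

Take $C_\star=\max\{C_1,L_0^2\}$. Concavity is known when $\kappa=1$, so suppose $\kappa<1$. Then $L>L_0$.

Fix $Z,Y\in\mathcal Q_n$ and consider the smooth quadratics $Z_u=Z+uY+\varepsilon\,\mathrm{Re}\,v_{n+1}$. Fix $u$, put $t=q_\rho(Z_u)$, and take weighted densities with respect to $Z_u$. Adding a constant to $Y$ does not change second derivatives in $u$, so we may assume $g_Y(t)=0$.

Differentiating the identity $\mathrm{Prob}\{Z_u\le q_\rho(Z_u)\}=\rho$ twice gives $q_\rho'=0$ and $q_\rho''=-m'(t)/f(t)$. Differentiating $A_\rho'=\rho^{-1}\mathbb E[Y;Z_u\le q_\rho(Z_u)]$ gives $A_\rho''=-m(t)/\rho$; cf. [12], [13]. By Proposition 2,
$$\frac{d^2}{du^2}G_\rho(Z_u)=-(1-\kappa)\frac{m'(t)}{f(t)}-\kappa\frac{m(t)}\rho\le0.$$
The quantile of every Hermitian quadratic is unique, so $G_\rho(Z_u)\to G_\rho(Z+uY)$ as $\varepsilon\to0$. This proves concavity.

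The second inclusion in (2) follows from $G_\rho\le q_\rho$. The first is trivial for constant $Z$. Otherwise let $F$ be the distribution function of $Z$, which is log-concave. Fact 1(a), applied conditionally on $Z\le q_\rho$, gives $F(A_\rho)\ge\rho/e$. Therefore $F(G_\rho)\ge\rho e^{-\kappa}$. Since $F$ is strictly increasing where $0<F<1$, the condition $F(0)\le\rho e^{-\kappa}$ implies $G_\rho\ge0$. $\blacksquare$

## V. Performance Analyses

### A. Complexity Analysis

We count arithmetic operations, comparisons and evaluations of elementary functions on real numbers.

**Theorem 2** *Let $0<\rho_i\le1/2$ for all $i$, and let $0<\delta<1$. Suppose we are given $B\ge2$ that bounds $P^\star(\boldsymbol\rho')$ and all of $\|\bar{\boldsymbol h}_i\|$, $\|\boldsymbol C_i\|$, $\gamma_i^{-1}$, $\sigma_i^{2}$, $\sigma_i^{-2}$. Then a feasible point of (1) with power at most $(1+\delta)P^\star(\boldsymbol\rho')$ can be computed with a number of operations polynomial in $N_t$, $K$, $\ln(B/\delta)$ and $\max_i\ln(1/\rho_i)$.*

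The proof is in Appendix D. It uses the ellipsoid method, and we do not claim a semidefinite representation.

### B. Tightness Analysis

*1) Comparison with earlier restrictions:* Since $G_\rho\ge A_\rho$, our restriction contains the CVaR restriction. Let $\sigma^2=\mathrm{Var}\,Z$ and $\lambda^+=\max\{0,-\min_k\lambda_k\}$. From (4),
$$\ln\mathbb Ee^{-z(Z-\mathbb EZ)}\le\frac{z^2\sigma^2}{2(1-z\lambda^+)}\qquad(z>0,\ z\lambda^+<1).$$
Jensen's inequality on the lower tail, optimized over $z$, gives $A_\rho\ge\mathbb EZ-\sigma\sqrt{2L}-\lambda^+L$. So our restriction also contains the Bernstein-type restriction [1, (15)].

The quadratic $Z=s-|v_1|^2$ has outage probability $e^{-s}$ for $s\ge0$. Substituting it into the earlier restrictions gives the lower bounds in the following table.

| Restriction | Loss factor |
|---|---|
| Sphere bounding [1] | unbounded as $n\to\infty$ |
| Bernstein-type [1] | at least $e^{1+\sqrt{2L}}$ |
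| Decomposition-based [1] | at least $e/\rho$ |
| CVaR [5], [6] | exactly $e$ |
| Theorem 1 | at most $\exp(\min\{1,C_\star/L^2\})$ |

*2) Comparison with all convex restrictions:* The exponent $2$ in Theorem 1 cannot be increased, whatever the computational cost.

**Theorem 3** *For all sufficiently small $\rho$, there are $Z_+,Z_-\in\mathcal Q_2$ such that*
$$\mathrm{Prob}\{Z_\pm<0\}\le\Big(1-\frac c{L^2\ln L}\Big)\rho,\qquad\mathrm{Prob}\Big\{\frac{Z_++Z_-}2<0\Big\}>\rho.$$
*Hence, for $n\ge2$, every convex subset of $\mathcal F_n(\rho)$ has loss factor at least $1+c/(L^2\ln L)$.*

The proof is in Appendix E. The example occurs as a downlink constraint. Take $N_t=3$, $K=2$, $\bar{\boldsymbol h}_1=(0,0,1)^T$ and $\boldsymbol C_1=\mathrm{Diag}(1,1,0)$. Then the affine map $(\boldsymbol S_1,\boldsymbol S_2)\mapsto Z_1$ takes the positive semidefinite pairs onto $\mathcal Q_2$.

## VI. Conclusion

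Under complex Gaussian CSI errors, the rate outage constraint has a tractable convex restriction whose loss factor tends to one as $\rho\to0$, uniformly in the problem data. For the general constraint in dimension at least two and small $\rho$, the best loss factor lies between $1+c/(L^2\ln L)$ and $1+C/L^2$. It remains open to remove the factor $\ln L$ and to find a value of $C_\star$ small enough for practical outage levels.

## Appendix

### A. Proof of Proposition 1

For $\beta=0$, (6) gives $H'=|\ell|^2/2$, and the claim follows from (8). Assume $\beta>0$.

*Step 1: A Localization Lemma.*

**Lemma 3** *Let $\mathsf A,\mathsf B:\mathbb C^d\to\mathbb R$ be continuously differentiable, with $|\mathsf A|+\|\nabla\mathsf A\|+|\mathsf B|=O(1+\|h\|^4)$. Suppose that $\mathbb E\mathsf A=0$ implies $\mathbb E\mathsf B\ge0$ for every complex Gaussian law whose covariance has rank at most one. Then this implication holds for every complex Gaussian law.*

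*Proof:* Suppose some law has $\mathbb E\mathsf A=0$ and $\mathbb E\mathsf B<0$. For $h\sim\mathcal{CN}(b,\Sigma)$ and $k\ge1$ define
$$J_k(b,\Sigma)=\mathbb E\mathsf B+k(\mathbb E\mathsf A)^2+\eta\big(\mathbb E\|h\|^6+\mathrm{Tr}\,\Sigma\big).$$
Fix $\eta>0$ so that $J_k$ takes a negative value $-\eta'$ at the given law. Each $J_k$ is continuous and coercive. Its minimizers lie in a compact set independent of $k$.

Suppose a minimizer has $\mathrm{rank}\,\Sigma\ge2$. The kernel of a real linear functional contains a complex hyperplane. So there is a unit vector $u$ in the range of $\Sigma$ such that the derivative of $\mathbb E\mathsf A$ with respect to $b$ vanishes on $\mathbb Cu$.

For small $s>0$, the minimizing law is the mixture of the laws $\mathcal{CN}(b+\sqrt s\,\zeta u,\Sigma-suu^H)$ over $\zeta\sim\mathcal{CN}(0,1)$. By the choice of $u$, the variance of $\mathbb E\mathsf A$ across this mixture is $o(s)$. The average of $J_k$ over the components is therefore $J_k(b,\Sigma)-\eta s+o(s)$, which contradicts minimality.

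Thus all minimizers have rank at most one. A limit point as $k\to\infty$ has rank at most one, $\mathbb E\mathsf A=0$ and $\mathbb E\mathsf B\le-\eta'$. This contradicts the hypothesis. $\blacksquare$

*Step 2: Reduction to One Remaining Variable.* Denote the remaining variables by $h$. Put $U=\sqrt\beta\,Y_0$ and $a=1/\beta$, and let $\varphi_\varepsilon$ be the $\mathcal N(0,\varepsilon^2)$ density. With $W(x,h)=e^{-ax}\varphi_\varepsilon(x-\beta R(h))$, define
$$\mathsf A(h)=\int_0^\infty WI\cdot(U+\mu\ell_1)\,dx,$$
$$\mathsf B(h)=W(0,h)U^2+\int_0^\infty WI\cdot\Big[\frac{(U+\nu\ell_1)^2}\nu+\frac{\ell_2^2-\chi\ell_1^2}2-c\,j(1-j)\ell_1^2\Big]dx,$$
where $I,\mu,\nu,\chi,j$ are evaluated at $x$.

As $\varepsilon\to0$, $\mathbb E\mathsf A$ tends to a multiple of $g_Y(t)$, and $\mathbb E\mathsf B$ tends to the difference of the two sides in Proposition 1. Adding a constant $o(1)$ to $U$ makes $\mathbb E\mathsf A$ exactly zero. It therefore suffices to show, for each $\varepsilon>0$, that $\mathbb E\mathsf A=0$ implies $\mathbb E\mathsf B\ge0$.

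By Lemma 3 we may take $h$ to be one standard complex Gaussian variable. By continuity, again adjusting the constant in $U$, we may assume that the quadratic and linear coefficients of $R$ are nonzero. After a complex affine change of variable, $h=h_1+ih_2$ has density proportional to $e^{2h_1-a'|h|^2}$ with $a'>0$, and $\beta R=b_0+b_1|h|^2$.

For the rest of this proof, expectations refer to the probability density on $x\ge0$, $h\in\mathbb C$ proportional to
$$I(x)e^{-ax}\,e^{2h_1-a'|h|^2}\,\varphi_\varepsilon(x-b_0-b_1|h|^2).$$
Let $p$ be the density of $x$. We must show that $\mathbb E[U+\mu\ell_1]=0$ implies
$$\mathcal T:=p(0)\mathbb E[U^2\mid x=0]+\mathbb E\Big[\frac{(U+\nu\ell_1)^2}\nu+\frac{\ell_2^2-\chi\ell_1^2}2\Big]\ge c\,\mathbb E[j(1-j)\ell_1^2].\tag{11}$$

Split $(U,\ell)$ into two parts:

- the *even part*, in which $U$ is even in $h_2$ and $\ell$ has real coefficients;
- the *odd part*, in which $U$ is a multiple of $h_2$ and $\ell$ has imaginary coefficients.

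The symmetry $h_2\mapsto-h_2$ removes all cross terms in (11), and the constraint involves only the even part. We may treat the two parts separately.

*Step 3: Preliminary Bounds.* Let $c_k$ be the Catalan numbers and $p_k=x^k/(k!(k+1)!)$. Vandermonde's identity gives
$$I'=\sum p_k,\quad I^2=\sum(k+1)^2c_kp_k,\quad II'=\sum(2k+1)c_kp_k,\quad I'^2=\sum c_{k+1}p_k.$$
Consequently $\chi II'=2I^2-2xI'^2-II'=\sum c_kp_k$.

We have $17c_k\le2(2k+1)c_k+15$ and $3c_k\le2+c_{k+1}$. For $k\le3$, check these on the values $1,1,2,5,14$. For $k\ge4$, use $4k+2\ge17$ and $c_{k+1}\ge3c_k$. Hence
$$0<\chi\le\frac{2+15j}{17},\qquad\chi\le\frac{2j+1/\nu}3.\tag{12}$$

By Fact 1, $x$ has density $I(x)\omega_1(x)$ and $h$ has density proportional to $e^{2h_1}\omega_2(|h|^2)$, where $\omega_1,\omega_2$ are log-concave. By Fact 1(b) and (3), the functions $\Psi_k(\theta)=\int_0^\infty I(\theta x)\omega_k(x)dx$ are log-concave.

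Let $N$ take the value $k$ with conditional probability $x^k/(k!^2I(x))$, and put $M=\mathbb E\mu=\Psi_1'(1)/\Psi_1(1)$. The tangent bound for $\ln\Psi_1$ at $1$ gives $\mathbb E\theta^N\le e^{-M(1-\theta)}$. Now $j=\mathrm{Prob}\{N=0\mid x\}$ and $1/\nu=\mathbb E[1/(N+1)\mid x]$. Moreover,
$$\frac1{N+1}=\int_0^1\theta^Nd\theta,\qquad\frac1{(N+1)^2}\le2\int_0^1(1-\theta)\theta^Nd\theta.$$
It follows that
$$\mathbb Ej\le e^{-M},\qquad\mathbb E\nu^{-1}\le1/M,\qquad\mathbb E\nu^{-2}\le2/M^2.\tag{13}$$

Similarly, $\mathbb Ee^{sh_1}=\Psi_2((1+s/2)^2)/\Psi_2(1)$ and $\mathbb Eh_1=2\mathbb Eh_2^2=\Psi_2'(1)/\Psi_2(1)$. The tangent bound for $\ln\Psi_2$ gives
$$\mathbb Ee^{s(h_1-\mathbb Eh_1)}\le\exp(s^2\,\mathbb Eh_2^2/2)\qquad(s\in\mathbb R).\tag{14}$$
Differentiating $\mathbb Ee^{sh_1}$ twice gives
$$\mathrm{Var}\,h_1=(1-2d_2)\,\mathbb Eh_2^2,\qquad d_2:=\frac{\Psi_2'(1)}{\Psi_2(1)}-\frac{\Psi_2''(1)}{\Psi_2'(1)}\in[0,1/2].\tag{15}$$

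*Step 4: The Odd Part.* Here $U=\alpha h_2$, $\ell_1=-uh_2$ and $\ell_2=u_0+uh_1$, with real $\alpha,u,u_0$. Let $\mathbb E^+$ denote expectation after reweighting by $h_2^2$. Put $x_1=x$ and $x_2=|h|^2$.

Under $\mathbb E^+$, the variable $x_k$ has density $x^{k-1}I^{(k-1)}(x)\omega(x)$ for a log-concave $\omega$ that depends on $k$. For this $\omega$ define
$$a_{-1}=\omega(0),\quad a_i=\int_0^\infty\frac{x^i\omega}{i!}dx,\quad D_l=\sum_{i\ge0}\frac{a_{i+l-1}}{i!},\quad n_l=\frac{D_{k+l}}{D_{k+l-1}},\quad d_k=n_0-n_1.$$
For $k=2$ this agrees with (15). By (3), $n_2\le n_1$. Termwise integration, by parts where needed, gives
$$\mathbb E^+[-\omega'/\omega]=1/n_0,\quad\mathbb E^+[-x_k\omega'/\omega]=n_1+k,\quad\mathbb E^+x_k=n_1(n_2+k).$$
Therefore
$$\delta_k:=\mathrm{Cov}^+(x_k,-\omega'/\omega)=\frac{kd_k+n_1(n_0-n_2)}{n_0}\ge d_k+\frac{d_k(k-d_k)}{n_0}.\tag{16}$$

Let $\Delta=x_1-b_0-b_1x_2$. The function $-\omega'/\omega$ equals $a+\mathbb E^+[\Delta\mid x_1]/\varepsilon^2$ for $k=1$, and $a'-b_1\mathbb E^+[\Delta\mid x_2]/\varepsilon^2$ for $k=2$. The density of $\Delta$ is $\varphi_\varepsilon$ times a log-concave function. By Fact 1(c),
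$$\delta_1+\delta_2=\mathrm{Var}^+(\Delta)/\varepsilon^2\le1.\tag{17}$$

From now on $n_0,n_1$ refer to $k=1$. Thus $n_1=\mathbb E^+\mu$ and $1/n_0=\omega(0)+\mathbb E^+\nu^{-1}$. Using $\nu-\chi/2=\mu+1/2$ and (15), and then minimizing over $\alpha$, we get
$$\frac{\mathcal T}{\mathbb Eh_2^2}\ge\frac{\alpha^2}{n_0}-2\alpha u+u^2\big(n_1+\tfrac12\big)+u^2\big(\tfrac12-d_2\big)\ge u^2(1-d_1-d_2).$$
So it suffices to prove $1-d_1-d_2\ge\frac1{10}\mathbb E^+[j(1-j)]$.

If $d_1\le1/4$, this follows from $d_2\le1/2$. Suppose $d_1>1/4$. Jensen's inequality and (12) give
$$n_0\le\mathbb E^+\nu\le n_1+1-\tfrac{15}{34}\mathbb E^+(1-j).$$
As in (13), $\mathbb E^+j\le e^{-n_1}\le1/(1+n_1)\le1/n_0$. Now (16), (17) and Jensen's inequality give
$$1-d_1-d_2\ge\frac{d_1(1-d_1)}{n_0}\ge\frac{15}{136}\,\mathbb E^+j\;\mathbb E^+(1-j)\ge\frac1{10}\mathbb E^+[j(1-j)].$$

*Step 5: The Even Part.* Put $\bar\ell=\mathbb E\ell_1$, $\xi=\ell_1-\bar\ell$ and $V=\mathbb E\ell_2^2$. By (14), $\mathbb Ee^{s\xi}\le e^{s^2V/2}$ for all real $s$. In particular, $\mathbb E\xi^2\le V$.

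The constraint says that $\mathbb E[U+\nu\ell_1]=\frac12\mathbb E[(1+\chi)\ell_1]$. Apply $y^2/\nu\ge2s\bar\ell y-s^2\bar\ell^2\nu$ with $y=U+\nu\ell_1$, and discard the boundary term in (11). For every real $s$ we obtain
$$2\mathcal T\ge\bar\ell^2\big(2s-(2M+1)s^2\big)+V-\mathbb E[\chi(\xi+\tau)^2],\qquad\tau=(1-s)\bar\ell.\tag{18}$$

We bound the last term by entropy. For $V>0$ and $0<b<1$, averaging the sub-Gaussian bound against a Gaussian gives
$$\mathbb E\exp\frac{b(\xi+\tau)^2}{2V}\le(1-b)^{-1/2}\exp\frac{b\tau^2}{2V(1-b)}.$$
For a weight $\phi\ge0$, write $\mathrm{Ent}\,\phi=\mathbb E[\phi\ln(\phi/\mathbb E\phi)]$. The entropy inequality $\mathbb E[\phi X]\le\mathrm{Ent}\,\phi+\mathbb E\phi\cdot\ln\mathbb Ee^X$ then yields, for every real $\tau$,
$$\mathbb E[\phi(\xi+\tau)^2]\le\frac{\mathbb E\phi}{1-b}\tau^2+\frac Vb\Big(2\,\mathrm{Ent}\,\phi+\mathbb E\phi\cdot\ln\frac1{1-b}\Big).\tag{19}$$
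This also holds when $V=0$.

First take $\phi=j$, and write $\mathbb Ej=e^{-y}$. By (13), $y\ge M$. Let $X$ have density proportional to $\omega_1$. By Fact 1(b), $e^y=\mathbb EI(X)\le e^{\mathbb EX}$, so $\mathbb EX\ge y$.

Let $E$ be a standard exponential variable. Since $\ln I$ is increasing and concave and $I(x)\ge(1+x/2)^2$, Fact 1(b) gives
$$\mathbb E\ln I(X)\ge2\,\mathbb E\ln(1+yE/2)\ge\ln(1+y).$$
The last step is the exponential integral bound $e^zE_1(z)>\frac12\ln(1+2/z)$ [25, 5.1.20], with $z=2/y$. Hence $\mathrm{Ent}\,j\le e^{-y}(y-\ln(1+y))$. Taking $b=1/(1+y)$ in (19) gives
$$\mathbb E[j(\xi+\tau)^2]\le\vartheta(y)V+\psi(M)\tau^2,\tag{20}$$
where
$$\vartheta(y)=(1+y)e^{-y}\big(2y-\ln(y+y^2)\big),\qquad\psi(M)=(1+1/M)e^{-M}.$$

We need two elementary inequalities.

- *We have $\sup_{y\ge1}\vartheta(y)<1$.* At $y=1$ we have $2-\ln2<e/2$. For $y\ge1$, the derivative of $2y-\ln(y+y^2)$ is at most $2-3/(2y)\le2y/3$. The derivative of $e^y/(1+y)$ is at least $ey/4$, which is larger. Finally, $\vartheta(y)\to0$ as $y\to\infty$.
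- *We have $(2+15\psi(M))/17<1/(2M-1)$ on $[1,4]$.* This is equivalent to $15(2+M^{-1}-M^{-2})<(19-4M)e^M/M$. The left side is at most $33.75$. On $[1,3/2]$ the right side is at least $13e>35$. On $[3/2,4]$ its derivative has the sign of $-4M^2+19M-19$, so its minimum is at an endpoint. Both endpoint values exceed $38$.

By continuity, there is an absolute $M_0\in(3/4,1)$ such that both inequalities hold with the left endpoint $1$ replaced by $M_0$.

*Case I: $M\le M_0$.* Take $s=1/2$ in (18), and use $\mathbb E(\xi+\tau)^2\le V+\tau^2$. Then (12) gives
$$2\mathcal T\ge\tfrac12(1-M_0)\bar\ell^2+\mathbb E[(1-\chi)(\ell_1-\bar\ell/2)^2]\ge c\,\mathbb E[(1-j)\ell_1^2].$$
This implies (11).

In the remaining cases take $s=1/(2M)$. Then $|\tau|\ge|\bar\ell|/3$, and (18) becomes
$$2\mathcal T\ge\frac{\tau^2}{2M-1}+V-\mathbb E[\chi(\xi+\tau)^2].$$
By (20), $\mathbb E[j\ell_1^2]\le V+\psi(M)\bar\ell^2$. It therefore suffices to show
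$$\mathcal T\ge c\,(V+\psi(M)\tau^2).\tag{21}$$

*Case II: $M_0\le M\le4$.* The first bound in (12), together with (20), gives
$$\mathbb E[\chi(\xi+\tau)^2]\le\frac{2+15\vartheta(y)}{17}V+\frac{2+15\psi(M)}{17}\tau^2.$$
The two elementary inequalities now give (21).

*Case III: $M\ge4$.* Here $\vartheta(y)\le2(y^2-1)e^{-y}<0.55$. Apply (19) with $\phi=1/\nu$ and $b=1/3$, and write $q=\mathbb E\phi$. Jensen's inequality gives $\mathrm{Ent}\,\phi\le q\ln(\mathbb E\phi^2/q^2)$. By (13),
$$2\,\mathrm{Ent}\,\phi+q\ln\tfrac32\le4q\ln\frac{6^{1/4}}{Mq}\le\frac{4\cdot6^{1/4}}{eM}<\frac7{3M}.$$
The second bound in (12) now gives
$$\mathbb E[\chi(\xi+\tau)^2]\le0.95\,V+\Big(\frac23\psi(M)+\frac1{2M}\Big)\tau^2.$$
For $M\ge4$ we have $\frac43(M+1)(2M-1)e^{-M}<0.9$, which means
$$\frac23\psi(M)\le0.9\Big(\frac1{2M-1}-\frac1{2M}\Big).$$
This proves (21) and completes the proof. $\blacksquare$

### B. Proof of Lemma 1

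In Steps 1 and 2 we allow $P$ to have degree at most $6$ and to take values in a Euclidean space. We write $\mathrm{TV}$ for total variation on $\mathbb R$.

*Step 1: One Complex Variable.* Let $n=1$ and $\|P\|_2=1$. We claim that $\mathrm{TV}(g_P)\le C$, and that $g_P$ is $C$-Lipschitz apart from at most one jump. This jump has size at most $C$ and is located at a point $t_0$ with $|t_0|\ge1$.

By expanding in monomials, it suffices to treat scalar $P$. The claim is clear for Gaussian $Z$. Otherwise, up to sign and rotation, $Z=t_0+\lambda|v+b|^2$ with
$$\lambda>0,\quad b\ge0,\quad\lambda^{-2}=1+2b^2,\quad t_0=-\lambda(1+b^2)\le-1.$$
Let $\Phi(r)$ be the average of $Pe^{-|v|^2}$ over $|v+b|=r$. Then $g_P(t_0+\lambda r^2)=\Phi(r)/\lambda$. The jump at $t_0$ has size $|\Phi(0)|/\lambda\le C$. Moreover,
$$|\Phi'(r)|/r\le Ce^{-(r-b)^2/4}/(1+r^2).$$
For $r\ge1$, this follows by integrating $\|\nabla(Pe^{-|v|^2})\|\le Ce^{-|v|^2/2}$ over the circle. For $r\le1$, apply Green's formula and the same bound for the Laplacian.

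Hence $|g_P'|=|\Phi'(r)|/(2\lambda^2r)\le Ce^{-(r-b)^2/8}$. Its integral against $dt=2\lambda r\,dr$ is at most $C\lambda(1+b)\le C$. This proves the claim.

*Step 2: Total Variation in Any Dimension.* We show that, for any Hermitian quadratic $Z$ with standard deviation $\sigma>0$,
$$\sup|g_P|\le\mathrm{TV}(g_P)\le C\|P\|_2/\sigma.\tag{22}$$
Normalize $\sigma^2=\|\boldsymbol Q\|_F^2+2\|\boldsymbol r\|^2=1$.

Suppose first that $\|\boldsymbol Q\|\ge1/10$ or $\|\boldsymbol r\|\ge1/10$. Rotate so that $|Q_{11}|\ge1/10$ or $|r_1|\ge1/10$. Given $v_2,\dots,v_n$, the variance of $Z$ is $\hat\sigma^2=Q_{11}^2+2|\zeta|^2$, where $\zeta$ is complex Gaussian with mean $r_1$. If $|r_1|\ge1/10$, the law of $\zeta$ has density at most $C$ on $|\zeta|\le1/20$. So in either case $\mathbb E\hat\sigma^{-3/2}\le C$. Apply Step 1 conditionally, followed by Hölder's inequality and Fact 2, to obtain (22).

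Otherwise $\sum\lambda_k^2\ge0.98$ and every $\lambda_k^2\le0.01$. For $s>0$,
$$\mathbb Ee^{-s\|\boldsymbol Q\boldsymbol v+\boldsymbol r\|^2}\le\prod_k(1+s\lambda_k^2)^{-1}\le(1+s/100)^{-98}.$$
Since $\|\nabla Z\|=2\|\boldsymbol Q\boldsymbol v+\boldsymbol r\|$, this gives $\mathbb E\|\nabla Z\|^{-16}\le C$.

Put $X=\nabla Z/\|\nabla Z\|^2$, and let $\mathrm{div}_\gamma$ denote the Gaussian divergence. Integration by parts gives $\mathrm{TV}(g_P)\le\mathbb E|X\cdot\nabla P+P\,\mathrm{div}_\gamma X|$. Here
$$|\mathrm{div}_\gamma X|\le\frac{|\mathrm{div}_\gamma\nabla Z|+C}{\|\nabla Z\|^2}.$$
Hermite expansion gives $\|\mathrm{div}_\gamma\nabla Z\|_2\le C$ and $\|\nabla P\|_2\le C\|P\|_2$. Hölder's inequality and Fact 2 again give (22).

For $P$ of degree at most $4$, applying (22) to $P\cdot(Z-\mathbb EZ)$ yields
$$|t-\mathbb EZ|\,|g_P(t)|\le C\|P\|_2.\tag{23}$$

*Step 3: The Lipschitz Bound.* Center the summands in (4). If each has variance at most $1/2$, group them into two independent blocks, each of variance at least $1/4$. Write $P=\sum_kP_kH_k$, where the $H_k$ are orthonormal polynomials in the second block and the $P_k$ depend on the first. Then $g_P=\sum_kg_{P_k}*g_{H_k}$, with each density taken in its own block. By (22), the vector $(g_{P_k})_k$ has total variation at most $C\|P\|_2$. By (22) and duality, the vector $(g_{H_k}(t))_k$ has Euclidean norm at most $C$. Thus $g_P$ is $C\|P\|_2$-Lipschitz.

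Otherwise one summand has variance greater than $1/2$. Expand $P$ in the boundedly many orthonormal polynomials of that variable, and apply Step 1. The Lipschitz parts contribute at most $C\|P\|_2$ to $|g_P'(t)|$. Each jump contributes a bounded multiple of a weighted density of the other summands, evaluated at $t-t_0$, where now $|t_0|\ge1/\sqrt2$. For $|t|\le1/4$, (23) bounds this contribution by $C\|P\|_2$. If the other summands vanish, the jump contributes nothing on this interval. $\blacksquare$

### C. Proof of Lemma 2

Normalize $t=0$ and $\sigma=1$.

*Step 1: A Large Eigenvalue.* Suppose $\lambda=\lambda_k\ge1/D$, and use the notation of Section IV-B. Constants in this step may depend on $D$.

Since $\lambda^2(1+2\beta)\le1$, we have $\beta\le C$. The variable $R$ is log-concave with mean $1+\beta$ and variance at most $D^2$. By Fact 1(a) and Chebyshev's inequality, the event $\mathcal E=\{1\le R\le1+\beta+4D\}$ has probability at least $1/4$.

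Put $S=\mathbb E(Y_0^2+|\ell|^2)$. From the definition of $H$ as a circular average, $H(R)\ge c(Y_0^2+|\ell|^2)$ on $\mathcal E$. Also $e^{-x}H(x)\le C(Y_0^2+|\ell|^2)$ for all $x\ge0$. So (7) and Fact 2 give
$$cS\le m(0)\le CS,\qquad\text{while }\|Y\|_2^2\le CS.\tag{24}$$

On $\mathcal E$ we have $1-j(\beta R)\ge\beta/(1+\beta)$. Proposition 1 and Fact 2 therefore give $T\ge c\beta\,\mathbb E\ell_1^2$. Directly from (6), (8) and Fact 2,
$$T\ge c(\beta\,\mathbb EY_0^2+\mathbb E\ell_2^2)-C\,\mathbb E\ell_1^2.$$
Combining these two bounds and using $\beta\le C$ yields $T\ge c\beta^2S$. With (24), this proves (b).

*Step 2: Small Eigenvalues.* Suppose $\|\boldsymbol Q\|\le\delta$, where $\delta$ is a small absolute constant chosen below. By (5), assume $\mathrm{Cov}(Y,Z)=0$. We show that $m(0)\ge c\|Y\|_2^2$. Write
$$Y=\boldsymbol v^H\boldsymbol A\boldsymbol v-\mathrm{Tr}\boldsymbol A+2\mathrm{Re}\{\boldsymbol v^H\boldsymbol a\}+y,$$
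and normalize $\|Y\|_2^2=\|\boldsymbol A\|_F^2+2\|\boldsymbol a\|^2+y^2=1$.

With $\boldsymbol D=(\boldsymbol I-z\boldsymbol Q)^{-1}$, Gaussian integration gives $\mathbb E[Y^2e^{zZ}]=(\mathsf M^2+\mathsf V)\,\mathbb Ee^{zZ}$, where
$$\mathsf M=y+\mathrm{Tr}(\boldsymbol A(\boldsymbol D-\boldsymbol I))+z(\boldsymbol a^H\boldsymbol D\boldsymbol r+\boldsymbol r^H\boldsymbol D\boldsymbol a)+z^2\boldsymbol r^H\boldsymbol{DAD}\boldsymbol r,$$
$$\mathsf V=\mathrm{Tr}(\boldsymbol{ADAD})+2(\boldsymbol a^H+z\boldsymbol r^H\boldsymbol{DA})\boldsymbol D(\boldsymbol a+z\boldsymbol{AD}\boldsymbol r).$$

Let $z=i\xi$ with $\xi$ in a fixed bounded interval, and put $p=\boldsymbol r^H\boldsymbol A\boldsymbol r$. We use $\boldsymbol D=\boldsymbol I+z\boldsymbol{QD}$, $\|\boldsymbol D\|\le1$ and $\|\boldsymbol Q^2\|_F\le\delta$. The coefficient of $z$ in $\mathsf M$ is $\mathrm{Cov}(Y,Z)=0$. Uniformly in $n$,
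$$\mathbb Ee^{i\xi Z}=e^{-\xi^2/2}+O(\delta),\qquad\mathsf M=y-\xi^2p+O(\delta),$$
$$\mathsf V=\|\boldsymbol A\|_F^2+2\|\boldsymbol a\|^2+4i\xi\,\mathrm{Re}\{\boldsymbol a^H\boldsymbol A\boldsymbol r\}-2\xi^2\|\boldsymbol A\boldsymbol r\|^2+O(\delta).$$

Fourier inversion of the leading terms at $0$ gives $(2\pi)^{-1/2}$ times
$$(y-p)^2+2\|\boldsymbol a\|^2+\big(\|\boldsymbol A\|_F^2-2\|\boldsymbol A\boldsymbol r\|^2+2p^2\big).\tag{25}$$
Rotate $\boldsymbol r$ onto the first axis and put $s=2\|\boldsymbol r\|^2\le1$. In the last bracket, $A_{11}^2$ has coefficient $1-s+s^2/2\ge1/2$. Each $|A_{k1}|^2$ with $k>1$ has total coefficient $2-s\ge1$. The bracket is therefore at least $\|\boldsymbol A\|_F^2/2$. Since $|p|\le\|\boldsymbol A\|_F/2$, expression (25) is at least $c$.

Inserting the factor $e^{-\eta^2\xi^2/2}$ in the inversion changes this leading value by $O(\eta^2)$. By Lemma 1, it changes $m(0)$ by $O(\eta)$. For fixed $\eta$, the difference of the two damped integrals tends to zero uniformly as $\delta\to0$, because both undamped integrands are bounded by $C$. Choosing first $\eta$ and then $\delta$ gives $m(0)\ge c$.

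*Step 3: Proof of (a).* If $\|\boldsymbol Q\|>\delta$, use (24), replacing $Z$ by $-Z$ if necessary. Otherwise use Step 2. In both cases, after a modification allowed by (5), we have $m(0)\ge c\|Y\|_2^2$. Lemma 1 and Fact 2 give $|m'(0)|\le C\|Y\|_2^2$. $\blacksquare$

### D. Proof of Theorem 2

*Step 1: Evaluating $G_\rho$.* The function $G_\rho$ is concave and positively homogeneous, and $G_\rho(Z)\ge A_\rho(Z)\ge-\rho^{-1/2}\|Z\|_2$. Hence it is $\rho^{-1/2}$-Lipschitz in $\|\cdot\|_2$, and an approximate diagonalization (4) suffices. Constants are trivial, so normalize $Z$ to have mean $0$ and variance $1$.

The concave function $t\mapsto t-(t+\mathbb E|Z-t|)/(2\rho)$ has maximum $A_\rho$ and maximizer $q_\rho\in[-\rho^{-1/2},\rho^{-1/2}]$. By Fact 1(a), its second derivative is at most $-c$ within distance $\rho/2$ of $q_\rho$. By one-dimensional search, it therefore suffices to evaluate
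$$\mathbb E|Z-t|=\frac2\pi\int_0^\infty\frac{1-\mathrm{Re}\{e^{-i\xi t}\phi(\xi)\}}{\xi^2}d\xi,\qquad\phi(\xi)=e^{i\xi s}\prod_k\frac{\exp\big(-\xi^2r_k^2/(1-i\xi\lambda_k)\big)}{1-i\xi\lambda_k}.$$

For a precision parameter $b\ge1$, truncate the integral to $[e^{-b},e^b]$. The error is $O((1+t^2)e^{-b})$. Cover this range by $O(b)$ intervals $[X,2X]$. If
$$\sum_k\frac{X^2r_k^2}{1+X^2\lambda_k^2}>3b,$$
then $|\phi|\le e^{-3b}$ on the interval, and we replace $\phi$ by zero there.

Otherwise consider the complex disc $|\xi-3X/2|\le X$. On it, $|1-i\xi\lambda_k|\ge c(1+X|\lambda_k|)$. For indices with $X|\lambda_k|>1$, use
$$\frac{-\xi^2}{1-i\xi\lambda_k}=-\frac{i\xi}{\lambda_k}+\frac{i\xi}{\lambda_k(1-i\xi\lambda_k)}.$$
This writes $e^{-i\xi t}\phi(\xi)/\xi^2$ as $e^{i\omega\xi}$, with $\omega$ real, times an analytic function bounded by $e^{O(n+b)}$ on the disc. A Taylor polynomial of degree $O(n+b)$ approximates that function on $[X,2X]$ within $e^{-3b}$. Its product with $e^{i\omega\xi}$ integrates in closed form.

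Thus $G_\rho(Z)$ can be evaluated within $\eta\|Z\|_2$ in a number of operations polynomial in $n$, $L$ and $\ln(1/\eta)$.

*Step 2: Optimization.* Take an optimal design at levels $\boldsymbol\rho'$ and multiply it by $1+\delta/3$. This changes $Z_i$ to $(1+\delta/3)Z_i+\delta\sigma_i^2/3$. By (2), whenever $p\ge(1+\delta/3)P^\star(\boldsymbol\rho')$, the concave function $\min_iG_{\rho_i}(Z_i)/\sigma_i^2$ has maximum at least $\delta/3$ on
$$\Big\{\boldsymbol S_i\succeq\boldsymbol 0,\ \sum_i\mathrm{Tr}\,\boldsymbol S_i\le p\Big\}.$$

The ellipsoid method maximizes a Lipschitz concave function over such a body to any accuracy, in polynomial time, from approximate function values [26, Sec. 4.3]. Accuracy $\delta/12$ produces a point at which all $G_{\rho_i}(Z_i)$ are certifiably positive. This point is feasible for (1).

Markov's inequality gives $P^\star(\boldsymbol\rho')\ge\gamma_1\sigma_1^2/(2\mathbb E\|\boldsymbol h_1\|^2)$. Bisection on $p\le2B$ therefore reaches the required relative accuracy in polynomially many steps. $\blacksquare$

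### E. Proof of Theorem 3

For small $a>0$, let $w\sim\mathcal{CN}(1/a,1/a)$ and $h\sim\mathcal{CN}(0,1)$ be independent. Put
$$Z_u=|w|^2-a-2u\,\mathrm{Re}\{\bar h(w-1)\},\qquad p(u)=\mathrm{Prob}\{Z_u<0\}=p(-u).$$
Given $\zeta=uh$, the outage event is the disc $|w-\zeta|^2<a+|\zeta|^2-2\mathrm{Re}\,\zeta$. Define the real analytic function
$$\Phi(\zeta;x,a)=e^{2\mathrm{Re}\,\zeta-a|\zeta|^2}\int_0^{x+|\zeta|^2-2\mathrm{Re}\,\zeta}I(|1-a\zeta|^2y)e^{-ay}dy.$$
Then $p(u)=ae^{-1/a}\,\mathbb E\,\Phi_+(uh)$. Here $\Phi_+(\zeta)=\Phi(\zeta;a,a)$ when the disc is nonempty, and $\Phi_+(\zeta)=0$ otherwise.

Let $\Gamma(x,a)$ be the coefficient of $\zeta\bar\zeta$ in the Taylor series of $\Phi$ at $\zeta=0$. Direct expansion gives
$$\Gamma(0,a)=-a,\qquad\Gamma(x,0)=\int_0^xI(y)dy-I(x)+I'(x)=\frac x2+O(x^2).$$
Hence $\Gamma(a,a)=-a/2+O(a^2)$. For $|\zeta|\le a/2$ the disc is nonempty, and the average of $\Phi_+$ over the phase of $\zeta$ is
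$$\Phi_+(0)+\Gamma(a,a)|\zeta|^2+O(|\zeta|^4).$$

Choose $u^2=a^2/(36\ln(1/a))$. The event $|uh|>a/2$ then has probability $a^9$. Since $\Phi_+(\zeta)\le Ce^{5|\zeta|}$, the Cauchy–Schwarz inequality bounds its contribution by $O(a^{9/2})=o(au^2)$. Also $\Phi_+(0)=a(1+o(1))$. Therefore, as $a\to0$,
$$p(0)=(1+o(1))a^2e^{-1/a},\qquad p(\pm u)=p(0)\big(1-(\tfrac12+o(1))u^2\big).$$

For every sufficiently small $\rho$, continuity lets us choose $a$ with $p(0)(1-u^2/4)=\rho$. Then $a\sim1/L$, $p(0)>\rho$ and $p(\pm u)\le\rho(1-u^2/5)$. Take $Z_\pm=Z_{\pm u}$. No convex subset of $\mathcal F_n(\rho)$ contains both. $\blacksquare$
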